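# Optimal Monotone Acceleration of Positive Concave Mappings with Applications to Power Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavalcante, Shen, and Stańczak accelerate the fixed point iteration of a positive concave mapping by multiplying the residual by $(I-M)^{-1}$, where $M$ is the lower bounding matrix. Their iterates remain monotone, which allows invalid network designs to be rejected early. We ask which matrix with this property is best, and how fast it is. We show that a greatest such matrix exists. For a class of mappings with a curvature parameter $\theta$, we determine its exact worst-case convergence factor, which depends only on $\theta$ and the dimension. We also give a derivative-free algorithm that builds the matrix together with the fixed point. In power estimation with $N$ cells and signal-to-interference-plus-noise ratios at most $\Gamma$, the factor is at most $1-1/(N(1+\ln(1+\Gamma)))$, and this bound is asymptotically sharp. In every fixed network, as the demand approaches capacity, the local factor of the earlier scheme tends to one, whereas that of the new scheme tends to zero.

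## I. Introduction

The load and the transmit power of base stations in orthogonal frequency division multiple access (OFDMA) networks are fixed points of positive concave mappings [1], [3]–[5]. Planning tools compute these points for many candidate designs. Increasing sequences are especially useful here, because a design can be discarded once an iterate exceeds a physical limit.

For example, the study in [1] uses the iteration
$$x_{n+1}=x_n+P\,(T(x_n)-x_n) \tag{1}$$
with $P=(I-M)^{-1}$, where the lower bounding matrix $M$ collects the component-wise infima of the supergradients of $T$. Started at zero, this sequence increases and stays ahead of Yates' iteration [2], which is the case $P=I$. That study gives no convergence factor, and it does not ask whether a better matrix is available.

Later work characterized the existence of fixed points by a nonlinear spectral radius [6]. Yates' iteration is now known to converge geometrically [8], but with a factor no smaller than that radius [7], so it stalls near capacity. Newton-type methods converge superlinearly [9], but they use derivatives, need a feasible initialization, and approach the solution from above.

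Our first goal is to find the best matrix in (1). The construction in [1] takes the infimum of the supergradient matrices $J$ and then inverts. We show that exchanging these operations gives the greatest matrix that preserves monotonicity, namely the component-wise infimum $R$ of the matrices $(I-J)^{-1}$.

Our second and main goal is to determine the resulting speed. For mappings of *order* $\theta$ (Definition 2), a class that contains all feasible power estimation mappings, the worst-case factor is exactly $1-\kappa$, where
$$\kappa:=\theta\,\omega,\qquad \omega:=\min_{t\ge0}\frac{1+(N-1)t^{1/\theta}}{1+(N-1)t}\in[N^{\theta-1},\,2N^{\theta-1}]. \tag{2}$$
The bound holds from the first positive iterate, and it involves neither a spectral radius nor a mixing assumption. No monotonicity-preserving matrices do better, even if they change at every step. To our knowledge, no bound of this kind was previously available for power estimation.

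Two ingredients are classical. The use of subinverses to obtain monotone iterations goes back at least to Ortega and Rheinboldt [10]. Our update for $R$ is a nonlinear version of Schulz's matrix inversion [11], which Ulm [12] combined with Newton's method using Jacobians.

Sect. II collects known facts, and Sect. III constructs $R$. Sect. IV proves the convergence results, and Sect. V applies them to OFDMA networks.

## II. Preliminaries

Throughout, $N\ge2$. Inequalities between vectors or matrices, powers of vectors, and the product $\circ$ are component-wise. We write $e_k$ for the standard basis vectors, $\mathbf 1$ for the vector of ones, and $\rho$ for the spectral radius. A *positive concave mapping* is a continuous mapping $T:\mathbb R^N_+\to\mathbb R^N_{++}$ with concave components.

**Fact 1** ([1], [2]). Such a mapping is monotone and has at most one fixed point $x^\star$. The fixed point exists if and only if $T(x)\le x$ for some $x$, and then $T^n(x)\to x^\star$ for every $x\ge0$. In that case, $x\le T(x)$ implies $x\le x^\star$, and $x\ge T(x)$ implies $x\ge x^\star$.

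**Fact 2** ([1], [6], [7]). For $w\ge0$, the vector $T(tw)/t$ is nonincreasing in $t>0$. Its limit $H(w)$ as $t\to\infty$ equals $\lim_{t\to\infty}T(x+tw)/t$ for every $x\ge0$. The *asymptotic mapping* $H$ is continuous, nonnegative, positively homogeneous, and superadditive. The *lower bounding matrix* is given by $Me_k=H(e_k)$, and
$$T(x+w)\ge T(x)+H(w),\qquad H(w)\ge Mw. \tag{3}$$

**Fact 3** ([1]). If $T$ has a fixed point, then $\rho(M)<1$, and $T_{\rm A}(x):=x+(I-M)^{-1}(T(x)-x)$ is a positive concave mapping with the same fixed point.

Every $x>0$ has a *supergradient matrix*, that is, a matrix $J$ with
$$T(y)\le T(x)+J(y-x)\quad\text{for all }y\ge0. \tag{4}$$
Let $\mathcal J$ be the set of all supergradient matrices with $\rho(J)<1$. From (4) we obtain $H(w)\le Jw$, hence $J\ge M\ge0$, and also $Jx\le T(x)-T(0)$. Consequently, if $J$ is a supergradient matrix at $x$ and $r\ge0$, then
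$$x\ge T(x)+r\quad\Longrightarrow\quad Jx<x,\quad J\in\mathcal J,\quad (I-J)^{-1}r\le x. \tag{5}$$

## III. Component-wise Infimum of Inverse Matrices

The matrix $(I-M)^{-1}$ does not change if a constant vector is added to $T$. We therefore compare it with all matrices that preserve monotonicity for every such offset.

**Definition 1** (Admissible matrices). A matrix $P\ge0$ is *admissible* if, whenever $x\ge0$, $b\ge0$, and $r:=T(x)+b-x\ge0$, the vector $x':=x+Pr$ satisfies $x'\le T(x')+b$.

Let $H[P]$ be the matrix with columns $H(Pe_k)$, and define $E(P):=I+H[P]-P$.

**Lemma 1.** A matrix $P\ge0$ is admissible if and only if $E(P)\ge0$. In this case,
$$H(Pr)\ge Pr-r\quad\text{for all }r\ge0. \tag{6}$$

*Proof.* If $P$ is admissible, take $x=0$ and $b=te_k$, divide by $t$, and let $t\to\infty$. This gives $Pe_k\le H(Pe_k)+e_k$. Conversely, if $E(P)\ge0$, superadditivity gives $H(Pr)\ge H[P]r\ge Pr-r$. By (3), $T(x')+b\ge x+r+H(Pr)\ge x'$. ∎

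In particular, $I$ is admissible, and so is $(I-M)^{-1}$ if $\rho(M)<1$.

**Proposition 1.** Suppose that $T$ has a fixed point, and define
$$R_{ik}:=\inf_{J\in\mathcal J}\,[(I-J)^{-1}]_{ik}. \tag{7}$$
Then $E(R)=0$, and every $w\ge0$ with $w\le H(w)+e_k$ satisfies $w\le Re_k$. Thus $R$ is the greatest admissible matrix.

*Proof.* By (5), a supergradient matrix $J^\star$ at $x^\star$ belongs to $\mathcal J$, so $R$ is finite. If $w\le H(w)+e_k$, then $w\le Jw+e_k$ for every $J\in\mathcal J$, and hence $w\le Re_k$.

By (4), the vector $x=x^\star+t(I-J^\star)^{-1}e_k$ satisfies $T(x)+te_k\le x$. Therefore $T+te_k$ has a fixed point, which we write as $tw_t$, and (5) gives $Re_k\le w_t$. The vector $w_t$ is the fixed point of $w\mapsto T(tw)/t+e_k$. These mappings decrease with $t$, so $w_t$ decreases to some $w\ge Re_k$.

For $t\ge s$ we have $w_t\le T(sw_t)/s+e_k$. Letting $t\to\infty$ and then $s\to\infty$ yields $w\le H(w)+e_k$, so $w=Re_k$. Finally, $w':=H(w)+e_k\ge w$ also satisfies $w'\le H(w')+e_k$, and hence $w'=w$. ∎

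**Remark 1.** The condition $\rho(M)<1$ is not sufficient for a fixed point to exist [1], but the existence of a greatest admissible matrix is. Indeed, without a fixed point there is a nonzero $v\ge0$ with $H(v)\ge v$ [6], and $tv\mathbf 1^{\mathsf T}$ is then admissible for every $t>0$.

In the rest of this section and in Sect. IV, $T$ has a fixed point. We first check that $R$ is never slower than the matrix in [1].

**Proposition 2.** Let $(x_n)$ be generated by (1) with $P=R$. If $x_1\le T(x_1)$, then $x_n\le T(x_n)$ and $T_{\rm A}^{\,n-1}(x_1)\le x_n\le x_{n+1}\le x^\star$ for all $n$. If $x_1\ge T(x_1)$, all these inequalities are reversed.

*Proof.* In the first case, admissibility gives $x_n\le T(x_n)$. Since $R\ge(I-M)^{-1}$, we have $x_{n+1}\ge T_{\rm A}(x_n)$. The claims follow from Fact 1 and the monotonicity of $T_{\rm A}$.

In the second case, let $r:=x_n-T(x_n)\ge0$. By (5), $x_{n+1}=x_n-Rr\ge0$. By (3) and (6), $T(x_{n+1})\le T(x_n)-H(Rr)\le x_{n+1}$. The rest follows as before. ∎

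The next lemma gives upper bounds on $R$.

**Lemma 2.** If $M$ is irreducible, $w>0$, and $w\ge H(w)+e_k$, then $Re_k\le w$.

*Proof.* Suppose that $c:=\max_iR_{ik}/w_i>1$. The vector $d:=cw-Re_k\ge0$ has a zero component. However,
$$d\ge H(cw)-H(Re_k)+(c-1)e_k\ge Md+(c-1)e_k,$$
so $d\ge(c-1)(I-M)^{-1}e_k>0$, a contradiction. ∎

**Corollary 1.** If $M$ is irreducible, then $R=(I-M)^{-1}$ if and only if $H$ is linear.

*Proof.* If $H$ is linear, use $E(R)=0$. Conversely, if $R=(I-M)^{-1}$, then $E(R)=0$ shows that $H-M$ vanishes at $Re_1>0$. This mapping is nonnegative and superadditive, hence monotone. Being homogeneous, it vanishes everywhere. ∎

## IV. Optimal Acceleration of Positive Concave Mappings

Two problems remain:

- P1) Determine the worst-case speed of (1) with $P=R$.
- P2) Obtain a comparable guarantee when $R$ is not known in advance.

For the analysis we *normalize* $T$ by replacing it with $u\mapsto X^{-1}T(Xu)$, where $X=\operatorname{diag}(x^\star)$. The fixed point becomes $\mathbf 1$, the iterates become $X^{-1}x_n$, and all matrices above are conjugated by $X$. The algorithms do not use $X$.

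### A. The exact worst-case factor

**Definition 2** (Order). A mapping has *order* $\theta\in(0,1)$ if, after normalization, it has a supergradient matrix $J$ at $\mathbf 1$ such that $A:=I-J$ satisfies
$$A(\mathbf 1-u^\theta)\le\theta\,u^{\theta-1}\circ(T(u)-u)\quad\text{for all }u>0. \tag{8}$$

At $\theta=1$, (4) and (8) would force $T$ to be affine. Smaller values allow more curvature.

**Example 1.** If $y\mapsto T(y^{1/\theta})^\theta$ is convex, then $T$ has order $\theta$. This covers sums and compositions of positive affine mappings and weighted power means with exponents in $[\theta,1]$. To see the claim, normalize $T$, and let $J'$ be a subgradient matrix of the convex mapping at $\mathbf 1$. Then
$$\mathbf 1+J'(u^\theta-\mathbf 1)\le T(u)^\theta\le(\mathbf 1+J(u-\mathbf 1))^\theta .$$
The outer terms agree at $u=\mathbf 1$, so $J'=J$. Hence $A(\mathbf 1-u^\theta)\le T(u)^\theta-u^\theta$, and concavity of $t\mapsto t^\theta$ gives (8).

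We need a limiting form of (8). Substitute $u=\mathbf 1+tw$, multiply by $u^{1-\theta}/t$, and let $t\to\infty$ to obtain
$$w^{1-\theta}\circ Aw^\theta\ge\theta\,(w-H(w))\quad\text{for all }w\ge0. \tag{9}$$

We also record some properties of $\omega$. The ratio in (2) is less than one exactly for $t\in(0,1)$, so $\omega<1$ is attained in that interval. By definition,
$$t^{1/\theta}-\omega t\ge-\frac{1-\omega}{N-1}\quad\text{for all }t\ge0. \tag{10}$$
Hölder's inequality gives $1+(N-1)t\le N^{1-\theta}(1+(N-1)t^{1/\theta})^\theta$, so $\omega\ge N^{\theta-1}$. The choice $t=(N-1)^{-\theta}$ gives $\omega\le2N^{\theta-1}$.

We can now state the main result.

**Proposition 3.** Let $T$ have order $\theta$, and let $(x_n)$ be generated by (1) with $P=R$. Then
$$\Phi(x_{n+1})\le(1-\kappa)\,\Phi(x_n)\quad\text{for all }n$$
in each of the following cases:

1. $0<x_1\le T(x_1)$ and $\Phi(x):=\sum_i\big((x_i^\star/x_i)^\theta-1\big)$;
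2. $x_1\ge T(x_1)$ and $\Phi(x):=\sum_i(x_i/x_i^\star-1)$.

A sequence started at zero is in case 1 after one step.

*Proof.* Normalize $T$, and put $G:=A^{-1}\ge I$ and $h_{ik}:=G_{ik}/G_{kk}$. For the vector $w$ with $w_i=h_{ik}^{1/\theta}$, the left side of (9) equals $e_k/G_{kk}$. Proposition 1, applied to $\theta G_{kk}w$, therefore gives
$$R_{ik}\ge\theta\,G_{kk}\,h_{ik}^{1/\theta}. \tag{11}$$

1) Let $u$ be the current iterate, and define
$$r:=T(u)-u,\qquad y:=u^\theta,\qquad f:=\mathbf 1-y,\qquad \delta_k:=\theta r_ky_k/u_k .$$
These quantities are nonnegative, and (8) reads $Af\le\delta$. Put
$$m_k:=\min\{G_{kk}\delta_k,\,f_k\},\qquad z_i:=\sum_kh_{ik}m_k .$$

We claim that $f\le z$. Otherwise, let $k$ maximize $f_k-z_k>0$. Since $f_k>z_k\ge m_k$, we have $m_k=G_{kk}\delta_k$. Thus $[Az]_k=m_k/G_{kk}=\delta_k$, and $[A(f-z)]_k\le0$. On the other hand, $J\mathbf 1<\mathbf 1$ by (5), so maximality gives
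$$[A(f-z)]_k\ge(1-[J\mathbf 1]_k)(f_k-z_k)>0.$$
This contradiction proves the claim.

Now define
$$a_i:=\frac{[Rr]_i}{u_i},\qquad b_i:=\frac{f_i}{y_i},\qquad \mu_i:=\frac{m_i}{y_i},\qquad t_{ik}:=\frac{h_{ik}y_k}{y_i}.$$
Then $\Phi(u)=\sum_ib_i$ and $t_{ii}=1$. The claim, (11), and the inequality $\theta G_{kk}r_k\ge\mu_ku_k$ give
$$\mu_i\le b_i\le\sum_kt_{ik}\mu_k,\qquad a_i\ge\sum_kt_{ik}^{1/\theta}\mu_k .$$
With $c_i:=\min\{a_i,b_i\}$, it follows that
$$c_i-\omega b_i\ge(1-\omega)\Big(\mu_i-\frac1{N-1}\sum_{k\ne i}\mu_k\Big).$$
Indeed, use (10) if $c_i=a_i$, and use $b_i\ge\mu_i$ if $c_i=b_i$. The right sides sum to zero, so $\sum_ic_i\ge\omega\,\Phi(u)$.

The next iterate has components $u_i'=u_i(1+a_i)$. Since $u_i^{-\theta}=1+b_i$,
$$(u_i')^{-\theta}\le(1+b_i)\Big(1-\frac{c_i}{1+c_i}\Big)^{\theta}\le(1+b_i)\Big(1-\frac{\theta c_i}{1+c_i}\Big)\le1+b_i-\theta c_i .$$
Summing over $i$ gives $\Phi(u')\le(1-\theta\omega)\Phi(u)$.

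2) Let $r:=u-T(u)\ge0$. By (4), $u-\mathbf 1\le Gr$. By (10), (11), and $h_{kk}=1$, we have $\mathbf 1^{\mathsf T}R\ge\kappa\,\mathbf 1^{\mathsf T}G$. Hence $\Phi(u)-\Phi(u')=\mathbf 1^{\mathsf T}Rr\ge\kappa\,\Phi(u)$. ∎

For lower bounds we use the total relative error $\operatorname{err}(x):=\sum_i(1-x_i/x_i^\star)$. In case 1 we have $\Phi\ge\theta\operatorname{err}$, so geometric lower bounds for $\operatorname{err}$ also apply to $\Phi$.

**Lemma 3.** Let $T$ be normalized, with a supergradient matrix $J$ at $\mathbf 1$ such that $\mathbf 1^{\mathsf T}(I-J)=\alpha\mathbf 1^{\mathsf T}$. If $P\ge0$ has column sums at most $C$ and $u\le T(u)$, then
$$\operatorname{err}\big(u+P(T(u)-u)\big)\ge(1-\alpha C)\operatorname{err}(u).$$

*Proof.* By (4), $0\le T(u)-u\le(I-J)(\mathbf 1-u)$. Hence $\mathbf 1^{\mathsf T}P(T(u)-u)\le C\alpha\operatorname{err}(u)$. ∎

**Proposition 4** (Optimality). For every $N\ge2$, $\theta\in(0,1)$, and $\varepsilon>0$, there is a mapping of order $\theta$ with the following property. Every step of (1) with an admissible matrix, taken from any $x_n\le T(x_n)$, satisfies
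$$\operatorname{err}(x_{n+1})\ge(1-\kappa-\varepsilon)\operatorname{err}(x_n).$$

*Proof.* Let $t\in(0,1)$ attain the minimum in (2), and put $L:=((1-t)I+t\mathbf 1\mathbf 1^{\mathsf T})^{-1}$. This matrix is symmetric, its off-diagonal entries are negative, and its row sums are $1/(1+(N-1)t)$. For small $\eta>0$, the matrix $J:=I-\eta L$ is positive. Define
$$T(u):=(Ju^\theta+\alpha\mathbf 1)^{1/\theta},\qquad\alpha:=\frac{\eta}{1+(N-1)t}.$$
Each component is a weighted power mean of $(u,1)$. Thus $T$ is positive and concave, with fixed point $\mathbf 1$ and Jacobian $J$ there. It has order $\theta$ by Example 1. Moreover, $H(w)=(Jw^\theta)^{1/\theta}$, so $M>0$.

For $w:=((1-t)e_k+t\mathbf 1)^{1/\theta}$ we have $Jw^\theta=w^\theta-\eta e_k$. Hence $H(w)=w-\beta e_k$, where $\beta:=1-(1-\eta)^{1/\theta}$. Lemma 2 gives $Re_k\le w/\beta$. Lemma 3 therefore applies to every admissible matrix with $\alpha C=\omega\eta/\beta$, which tends to $\theta\omega=\kappa$ as $\eta\to0$. ∎

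### B. Building the matrix during the iteration

Each column of $R$ solves an equation $w=H(w)+e_k$, which may be as hard as the original problem. However, these equations all have the same asymptotic mapping, so an approximation of $R$ can accelerate its own computation. For irreducible $M$, start from $P_1:=(I-M)^{-1}>0$ and $x_1:=P_1T(0)$, and iterate
$$x_{n+1}=x_n+P_n(T(x_n)-x_n),\qquad P_{n+1}=P_n+P_nE(P_n). \tag{12}$$
A round uses one evaluation of $T$, $N$ evaluations of $H$, and $O(N^3)$ further operations. We measure its relative changes by
$$\Delta_n:=\sum_i\Big(\frac{[x_{n+1}]_i}{[x_n]_i}-1\Big),\qquad s_n:=\max_k\sum_i\Big(\frac{[P_{n+1}]_{ik}}{[P_n]_{ik}}-1\Big).$$

**Proposition 5.** Let $T$ have order $\theta$, and let $M$ be irreducible. Then:

1. The matrices $P_n$ are admissible and increase to $R$, and $x_n\le x_{n+1}\le x^\star$.
2. If $s_n<1$, then $x^\star\le\big(1+\Delta_n/(1-s_n)\big)^{1/\theta}x_n$.
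3. Let $\Lambda:=\max_{i,k}x_i^\star/([P_1]_{ik}T_k(0))$ and $\varepsilon\in(0,1)$. Then $x^\star\le e^{\varepsilon}x_{n+1}$ whenever
$$n\ge3N^2\ln\Lambda+\frac{2N}{\theta}\ln\frac{N\ln\Lambda}{\varepsilon}.$$

*Proof.* Write $P=P_n$ and $E=E(P)$.

1) If $P$ is admissible, superadditivity and (6) give
$$H[P+PE]\ge H[P]+PE-E=P+PE-I.$$
Thus every $P_n$ is admissible, which also proves the claim about $x_n$. The matrices increase to a positive limit $P_\infty\le R$ with $P_\infty E(P_\infty)=0$ and $E(P_\infty)\ge0$. Hence $E(P_\infty)=0$, and Lemma 2 gives $P_\infty=R$.

2) Normalize $T$, which does not change $\Delta_n$ or $s_n$, and let $G:=A^{-1}$. Define $W_{ik}:=P_{ik}^\theta$ and $D:=\operatorname{diag}(\theta P_{ii}^{\theta-1})$. For $w>0$ and $r\ge0$, put
$$\beta_l(w,r):=(P_{ll}/w_l)^{1-\theta}r_l,\qquad S(w,r):=\sum_l[Pr]_l/w_l .$$
Hölder's inequality gives
$$[W\beta(w,r)]_i=\sum_l(P_{il}r_l)^\theta\Big(\frac{P_{ll}r_l}{w_l}\Big)^{1-\theta}\le[Pr]_i^\theta\,S(w,r)^{1-\theta}\le S(w,r)\,w_i^\theta. \tag{13}$$

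Let $Q\ge0$ have columns $\beta(Pe_k,Ee_k)$. By (13), $WQ\le s_nW$. Applying (9) to the columns of $P$ yields $AW\ge D(I-Q)$, and hence $GD\le W+GDQ$. The number $c:=\max_{i,k}[GD]_{ik}/W_{ik}$ therefore satisfies $c\le1+cs_n$. Thus $GD\le W/(1-s_n)$.

For the current iterate $u$ and $r:=T(u)-u$, inequality (8) reads $A(\mathbf 1-u^\theta)\le D\beta(u,r)$. Using (13) again, we obtain
$$\mathbf 1-u^\theta\le GD\beta(u,r)\le\frac{\Delta_n}{1-s_n}\,u^\theta,$$
which is the assertion.

3) Proposition 2 gives $RT(0)\le x^\star$, so $R\le\Lambda P_1$. A round with $s_n>1/2$ multiplies $\prod_{i,k}[P_n]_{ik}$ by more than $3/2$. There are therefore at most $N^2\ln\Lambda/\ln(3/2)\le3N^2\ln\Lambda$ such rounds.

The quantity $\Psi_n:=\sum_i\ln(x_i^\star/[x_n]_i)$ is nonincreasing, and $\Psi_1\le N\ln\Lambda$. In a round with $s_n\le1/2$, part 2 gives
$$\frac{\theta}{N}\Psi_n\le\ln(1+2\Delta_n)\le2\ln(1+\Delta_n)\le2(\Psi_n-\Psi_{n+1}).$$
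Thus $\Psi_{n+1}\le(1-\theta/(2N))\Psi_n$ in these rounds, and the result follows. ∎

Part 2 is a computable stopping rule. Part 3 counts all rounds spent on the matrix, and it depends only logarithmically on the size of the solution.

## V. Applications in Network Planning

We use the model of [1], [3]–[5] with $N$ base stations. Station $i$ serves a nonempty set $\mathcal N_i$ of users, with load $\nu_i$ and power $p_i$ per resource unit. There are $K$ resource units of bandwidth $B$. User $j$ has demand $d_j>0$ and gains $g_{kj}>0$, and $\sigma^2>0$ is the noise power. Load and power are coupled by
$$\nu_i=\sum_{j\in\mathcal N_i}\frac{d_j}{KB\log_2(1+\mathrm{SINR}_j)},\qquad \mathrm{SINR}_j:=\frac{p_ig_{ij}}{\sum_{k\ne i}\nu_kp_kg_{kj}+\sigma^2}, \tag{14}$$
where SINR stands for signal-to-interference-plus-noise ratio.

### A. Load estimation

For fixed $p>0$, the sums in (14) define a positive concave mapping of $\nu$. Its asymptotic mapping is linear, with positive off-diagonal entries [7]. By Corollary 1, the matrix used in [1] is already the greatest admissible matrix for this task.

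### B. Power estimation

For fixed $\nu>0$, the power is the fixed point of
$$T_i(p):=\frac{p_i}{\nu_i}\sum_{j\in\mathcal N_i}\frac{d_j}{KB\log_2(1+\mathrm{SINR}_j)},$$
which extends continuously to a positive concave mapping [5]. Its lower bounding matrix has zero diagonal and positive off-diagonal entries [1]. For $p>0$, we obtain $H(p)$ by setting $\sigma^2=0$, so one matrix $R$ serves all noise levels.

Suppose that the fixed point exists, and let $\gamma_j$ be the SINR of user $j$ there. The normalized mapping is
$$T_i(u)=u_i\sum_{j\in\mathcal N_i}\lambda_j\,\phi_{\gamma_j}\!\Big(\frac{v_j(u)}{u_i}\Big),\qquad \phi_\gamma(t):=\frac{\ln(1+\gamma)}{\ln(1+\gamma/t)},\qquad v_j(u):=q_{j0}+\sum_{k\ne i}q_{jk}u_k. \tag{15}$$
Here $\lambda_j$ is the share of user $j$ in the load of its cell. The vector $q_j$ lists the shares of the noise and of the interferers in the denominator of $\mathrm{SINR}_j$. Both $(\lambda_j)_{j\in\mathcal N_i}$ and $q_j$ are positive probability vectors.

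Conversely, all such data arise from a network. Take $\nu=\mathbf 1$, $g_{ij}=\sigma^2\gamma_j/q_{j0}$, $g_{kj}=\sigma^2q_{jk}/q_{j0}$ for $k\ne i$, and $d_j=\lambda_jKB\log_2(1+\gamma_j)$.

**Proposition 6.** Let $\vartheta(\gamma):=\gamma/((1+\gamma)\ln(1+\gamma))$.

1. If $\gamma_j\le\Gamma$ for all users, then $T$ has order $\theta=\vartheta(\Gamma)$. Propositions 3 and 5 apply, and
$$\kappa\ge\theta N^{\theta-1}\ge\frac1{N(1+\ln(1+\Gamma))}.$$
2. Fix $N$ and $\varepsilon>0$. For every sufficiently large $\Gamma$, there is a network with all $\gamma_j=\Gamma$ in which every step with an admissible matrix, taken from any $x_n\le T(x_n)$, satisfies
$$\operatorname{err}(x_{n+1})\ge\Big(1-\frac{1+\varepsilon}{N\ln\Gamma}\Big)\operatorname{err}(x_n).$$

*Proof.* 1) With $s=\ln(1+\gamma)$, we have $\vartheta(\gamma)=(1-e^{-s})/s$. This function is decreasing and lies in $[1/(1+s),1)$. The derivative of $\ln\phi_\gamma(t)$ with respect to $\ln t$ is $\vartheta(\gamma/t)$, which increases with $t$. For $\gamma\le\Gamma$, convexity and Bernoulli's inequality therefore give
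$$\phi_\gamma(t)\ge t^{\vartheta(\gamma)}\ge1+\frac{\vartheta(\gamma)}{\theta}(t^\theta-1).$$
Differentiating (15) at $\mathbf 1$ shows that, for all $y$,
$$[A(\mathbf 1-y)]_i=\sum_{j\in\mathcal N_i}\lambda_j\vartheta(\gamma_j)\,(v_j(y)-y_i). \tag{16}$$
Since $v_j(u)^\theta\ge v_j(u^\theta)$ by Jensen's inequality,
$$\theta u_i^{\theta-1}(T_i(u)-u_i)\ge\sum_{j\in\mathcal N_i}\lambda_j\vartheta(\gamma_j)\big(v_j(u)^\theta-u_i^\theta\big)\ge[A(\mathbf 1-u^\theta)]_i .$$

2) Fix $\tau\in(0,1/2)$, and put
$$\xi:=\frac{\tau}{1-2\tau},\qquad \lambda:=\frac1{N-1+\xi},\qquad \beta:=\frac{\lambda N\tau}{1+\tau},\qquad t:=\Gamma^{-\tau}.$$
We temporarily allow zero entries in $q_j$, with $\phi_\Gamma(0):=0$. For each $l\ne i$, cell $i$ has a user with share $\lambda$ and $v_j(u)=u_l$. It has one further user with share $\xi\lambda$ and $v_j(u)=1$.

Let $w_k=1$ and $w_i=t$ for $i\ne k$. As $\Gamma\to\infty$,
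$$\frac{H_i(w)}{t}=\lambda\big(N-2+\phi_\Gamma(1/t)\big)\to\lambda\Big(N-1+\frac{\tau}{1-\tau}\Big)<1\qquad(i\ne k),$$
$$1-H_k(w)=1-\lambda(N-1)\phi_\Gamma(t)\to\lambda\Big(\xi+\frac{(N-1)\tau}{1+\tau}\Big)>\beta .$$
Thus $H(w)+\beta e_k<w$ for large $\Gamma$.

For each such $\Gamma$, replace every $q_j$ with $(1-\zeta)q_j+\zeta\mathbf 1/N$. If $\zeta>0$ is small, the strict inequalities persist, and all gains are positive. By Lemma 2, the column sums of $R$ are at most $C:=(1+(N-1)t)/\beta$.

By (16), $A$ is symmetric with row sums $\alpha=\vartheta(\Gamma)\sum_{j\in\mathcal N_i}\lambda_jq_{j0}$. If we let $\zeta\to0$ as $\Gamma\to\infty$, then
$$\alpha C\,N\ln\Gamma\to\frac{N\lambda\xi}{\beta}=\frac{1+\tau}{1-2\tau}.$$
Choose $\tau$ small and apply Lemma 3. ∎

The scheme in [1] admits no bound in terms of $N$ and $\Gamma$, even with two cells.

**Example 2.** Take $N=2$ and one user per cell, with $\gamma_j=1$ and $q_{j0}=\zeta$. Then $\theta=1/(2\ln2)$, $\alpha=\theta\zeta$, $M_{12}=M_{21}=(1-\zeta)\ln2$, and $T_i(0)=\zeta\ln2$.

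By Lemma 3, each step with $(I-M)^{-1}$ leaves at least a fraction $1-3\zeta$ of the error. Starting at zero, it needs $\Omega(1/\zeta)$ steps to halve the error as $\zeta\to0$. With $R$, the factor in Proposition 3 is at most $1-\theta2^{\theta-1}<0.41$ for every $\zeta$. Since $\Lambda=O(1/\zeta)$, algorithm (12) reaches any fixed accuracy in $O(\ln(1/\zeta))$ rounds.

A similar separation occurs in every network near capacity. For the Jacobian $J$ at the fixed point, we call $\rho(I-P(I-J))$ the *local factor* of (1).

**Proposition 7.** Fix a network and a target load, and multiply all demands by $\chi>0$. There is $\chi_{\rm c}\in(0,\infty)$ such that power estimation is feasible exactly for $\chi<\chi_{\rm c}$. As $\chi\uparrow\chi_{\rm c}$, the local factor tends to one for the matrix in [1], and it tends to zero for the greatest admissible matrix.

*Proof.* Let $T$ be the unnormalized mapping for $\chi=1$, so that the scaled mapping is $\chi T$. Since $H(w)\ge Mw$ and $M$ is irreducible, Brouwer's theorem on the simplex gives a positive eigenvector $v$ of $H$ with a positive eigenvalue. Rescale the demands so that $H(v)=v$. For $\chi\ge1$, all positive multiples of $v$ satisfy $w\le\chi H(w)+e_k$, so Proposition 1 excludes a fixed point.

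Let $F(p,t)$ be the mapping $T$ with noise power $t\sigma^2$. Then $F(p,t)=tT(p/t)$ for $t>0$, and $F(p,0)=H(p)$. The mapping $F$ is concave and homogeneous, and its formula is smooth near $(v,0)$. Put $J_0:=\partial_pF(v,0)$ and $b_0:=\partial_tF(v,0)$. Then
$$J_0v=v,\qquad T(p)\le J_0p+b_0 .$$
In particular, $J_0\ge M$ is irreducible and $b_0>0$. Let $\ell>0$ satisfy $\ell^{\mathsf T}J_0=\ell^{\mathsf T}$ and $\ell^{\mathsf T}v=1$. By Fact 1, for $\chi<1$ there is a fixed point $p_\chi$, and
$$p_\chi\le(I-\chi J_0)^{-1}b_0=\frac{(\ell^{\mathsf T}b_0)v+o(1)}{1-\chi}\qquad(\chi\uparrow1). \tag{17}$$

Let $J_\chi$ be the Jacobian of $\chi T$ at $p_\chi$, let $G_\chi:=(I-J_\chi)^{-1}$, and let $R_\chi\le G_\chi$ be the greatest admissible matrix. We claim that
$$(1-\chi)R_\chi\to v\ell^{\mathsf T},\qquad(1-\chi)G_\chi\to v\ell^{\mathsf T}. \tag{18}$$
Given a vector $b$ and $0<c<\ell^{\mathsf T}b$, choose $f$ with $(I-J_0)f=b-(\ell^{\mathsf T}b)v$. This is possible because the range of $I-J_0$ is $\ell^\perp$. The vector $z_\chi:=cv/(1-\chi)+f$ is positive for $\chi$ near one. Homogeneity and differentiability at $(v,0)$ give, for $t\in\{0,1\}$,
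$$\chi F(z_\chi,t)-z_\chi\to tb_0-b+(\ell^{\mathsf T}b-c)v .$$

First take $t=0$ and $b=e_k$. Eventually $z_\chi\le\chi H(z_\chi)+e_k$, so $z_\chi\le R_\chi e_k$. Letting $c\uparrow\ell_k$ yields $\liminf(1-\chi)R_\chi e_k\ge\ell_kv$.

Next take $t=1$ and $b=b_0-\eta e_k>0$ with a small $\eta>0$. Eventually $\chi T(z_\chi)-z_\chi\ge\eta e_k$, so (4) gives $\eta G_\chi e_k\le p_\chi-z_\chi$. Using (17) and letting $c\uparrow\ell^{\mathsf T}b$ yields $\limsup(1-\chi)G_\chi e_k\le\ell_kv$. This proves (18).

If $P$ is admissible for $\chi T$, the local factor equals the spectral radius of
$$Z:=I-(I-J_\chi)P\ge I+\chi H[P]-P\ge0 .$$
Since $\mathbf 1^{\mathsf T}G_\chi Z=\mathbf 1^{\mathsf T}(G_\chi-P)$, the Collatz–Wielandt bounds place $\rho(Z)$ between the smallest and the largest of the numbers
$$1-\frac{\mathbf 1^{\mathsf T}Pe_k}{\mathbf 1^{\mathsf T}G_\chi e_k},\qquad k=1,\dots,N .$$
For $P=R_\chi$, they tend to zero by (18). Finally, the inequality $\ln(1+s)<s$ gives $Mv<H(v)=v$, so $\rho(M)<1$. Hence $P=(I-\chi M)^{-1}$ stays bounded, and for this matrix the numbers tend to one. ∎

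## VI. Conclusions

A positive concave mapping with a fixed point has a greatest monotonicity-preserving acceleration matrix. For irreducible $M$, it coincides with the matrix in [1] exactly when the asymptotic mapping is linear, as in load estimation. For mappings of order $\theta$, its worst-case factor is exactly $1-\kappa$, and no sequence of admissible matrices improves this value. In power estimation, the resulting guarantee depends only on the number of cells and the largest SINR.

The matrix is more expensive to obtain than $(I-M)^{-1}$, and Proposition 5 bounds this cost. We do not know whether the term $N^2\ln\Lambda$ in that bound is necessary. Our optimality statements concern iterations of the form (1), and we make no claim about arithmetic cost relative to methods that use derivatives.

## References

[1] R. L. G. Cavalcante, Y. Shen, and S. Stańczak, "Elementary properties of positive concave mappings with applications to network planning and optimization," *IEEE Trans. Signal Process.*, vol. 64, no. 7, 2016. arXiv:1505.03006.

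[2] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[3] I. Siomina and D. Yuan, "Analysis of cell load coupling for LTE network planning and optimization," *IEEE Trans. Wireless Commun.*, vol. 11, no. 6, 2012.

[4] C. K. Ho, D. Yuan, L. Lei, and S. Sun, "On power and load coupling in cellular networks for energy optimization," arXiv:1402.5726, 2014.

[5] R. L. G. Cavalcante, E. Pollakis, and S. Stańczak, "Power estimation in LTE systems with the general framework of standard interference mappings," arXiv:1409.2835, 2014.

[6] R. L. G. Cavalcante, Q. Liao, and S. Stańczak, "Connections between spectral properties of asymptotic mappings and solutions to wireless network problems," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[7] R. L. G. Cavalcante and S. Stańczak, "Spectral radii of asymptotic mappings and the convergence speed of the standard fixed point algorithm," arXiv:1803.05671, 2018.

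[8] T. Piotrowski and R. L. G. Cavalcante, "The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: Implications to wireless systems," arXiv:2110.11055, 2021.

[9] H. Boche and M. Schubert, "A superlinearly and globally convergent algorithm for power control and resource allocation with general interference functions," *IEEE/ACM Trans. Netw.*, vol. 16, 2008.

[10] J. M. Ortega and W. C. Rheinboldt, "Monotone iterations for nonlinear equations with application to Gauss–Seidel methods," *SIAM J. Numer. Anal.*, vol. 4, 1967.

[11] G. Schulz, "Iterative Berechnung der reziproken Matrix," *Z. Angew. Math. Mech.*, vol. 13, 1933.

[12] S. Ulm, "On iterative methods with successive approximation of the inverse operator" (in Russian), *Izv. Akad. Nauk Est. SSR*, vol. 16, 1967.
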